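# Posterior Sampling with General Priors Is Minimax Optimal in Linear MDPs, with or without Episodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note determines the leading-order Bayesian regret of posterior sampling in linear Markov decision processes (MDPs). With $d$ features and an arbitrary prior, the unmodified algorithm has regret $\widetilde O(d\sqrt{H^3K}+d^3H^3)$ over $K$ episodes of length $H$. In the average-reward problem with bias span at most $B$, resampling on a fixed schedule gives regret $\widetilde O(d\sqrt{BT}+d^3B)$ over $T$ steps. Both leading terms match known lower bounds up to logarithmic factors. The proof shows that any value function that fits its own Bellman equation on the data fluctuates almost exactly like the optimal one along the observed trajectory. It needs only linear Bellman completeness. It also gives the optimal rate $\widetilde O(\sqrt{BSAT})$ for posterior sampling in tabular average-reward MDPs, and it identifies the worst-case minimax regret of average-reward linear MDPs as $\widetilde\Theta(d\sqrt{BT})$ for large $T$.

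## 1. Introduction

Posterior sampling for reinforcement learning (PSRL) draws an MDP from the posterior, follows an optimal policy of the draw for a while, and repeats. It was proposed by Strens (2000) and analyzed by Osband et al. (2013). To describe what is known, consider $K$ episodes of length $H$ with rewards in $[0,1]$. Goo and Hong (2026) recently proved that, under any prior, the leading term of the Bayesian regret is $\widetilde O(\sqrt{SAH^3K})$ with $S$ states and $A$ actions, and $\widetilde O(d\sqrt{H^3K})$ in $d$-dimensional linear *mixture* MDPs. In both classes the whole transition model can be estimated.

We study *linear MDPs* (Jin et al., 2020), in which a known feature map $\phi$ with values in $\mathbb R^d$ satisfies

$$
\mathbb E[r\mid s,a]=\langle\phi(s,a),\vartheta\rangle,\qquad \mathbb P(s'\mid s,a)=\langle\phi(s,a),\mu(s')\rangle. \tag{1.1}
$$

There is one unknown vector $\mu(s')$ for each state, so the model cannot be estimated when the state space is large. We treat both the episodic problem and the average-reward problem. In the latter, the agent acts for $T$ steps without resets, and the optimal bias function has span at most $B$.

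Our first contribution is to show that, for *every prior*, the Bayesian regret of PSRL in these two problems is

$$
\widetilde O\big(d\sqrt{H^3K}+d^3H^3\big)\qquad\text{and}\qquad\widetilde O\big(d\sqrt{BT}+d^3B\big). \tag{1.2}
$$

The leading terms match the lower bounds of Zhou et al. (2021) and Wu et al. (2022). For comparison, Dann et al. (2021) obtain $\widetilde O(d^{3/2}H^2\sqrt K)$ for a modified posterior. In tabular average-reward MDPs, our argument improves the $\widetilde O(BS\sqrt{AT})$ posterior sampling bound of Ouyang et al. (2017) to a leading term of $\widetilde O(\sqrt{BSAT})$.

Three obstacles stand in the way. First, the sampled value function depends on the data, and a union bound over value functions costs a factor $\sqrt d$ in variance-sensitive inequalities. Second, the known optimal algorithms for linear MDPs avoid this factor by keeping the optimal value function between optimistic and pessimistic estimates. A posterior sample is neither. Third, those algorithms weight observations by estimated variances, and Bellman completeness alone provides no model for these variances.

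Our second contribution is that an optimistic rule attains (1.2) on every fixed MDP. For average-reward linear MDPs, all earlier bounds that we know of grow at least linearly in $B$. For example, Wei et al. (2021) and Hong et al. (2025) obtain $\widetilde O(B\sqrt{d^3T})$. The dependence $\sqrt B$ was known for tabular MDPs (Zhang and Ji, 2019) and linear mixture MDPs (Chae et al., 2025). For episodic linear MDPs, the optimal leading term is due to He et al. (2023) and Agarwal et al. (2023). We reduce their lower-order terms and need only linear Bellman completeness, under which Zanette et al. (2020) obtain $\widetilde O(dH^2\sqrt K)$ in our scaling.

Several tools come from earlier work. Confidence sets defined by a Bellman fixed-point condition appear in Zanette et al. (2020) and Wei et al. (2021). Confidence sets transfer to posterior samples as in Russo and Van Roy (2014). Our layered regression adapts Auer (2002) and Zhao et al. (2023), and we use the determinant arguments of Abbasi-Yadkori et al. (2011). Paying for a union bound only on the deviation from the optimal value function follows Azar et al. (2017) and He et al. (2023). Bounding variances by telescoping squares follows Zhang et al. (2021). The new step is to control that deviation on *past* data for every member of the confidence set, with no optimism or monotonicity.

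Section 2 proves a regret bound for a general class of selection rules, and Section 3 specializes it to PSRL. All proofs are in Appendices A and B.

## 2. Regret of Self-Consistent Hypotheses

The state and action sets are finite but may be arbitrarily large. An MDP $M$ assigns to each pair $x=(s,a)$ a joint law for a reward $r\in[0,1]$ and a next state $s'$. Write $\mathcal T_MV(x)=\mathbb E[r+V(s')\mid x]$. The true MDP is drawn from a prior on a class $\mathcal M$, and the prior may be a point mass.

The interaction has $K$ epochs of $L$ steps, with $T=KL\ge2$. At step $t$ the agent chooses an action at state $s_t$, forming the pair $x_t$, and observes $r_t$ and $s_t'$. Within an epoch, $s_{t+1}=s_t'$. We consider two protocols.

- **Episodic.** Here $L=H$ and the state records the stage. Every epoch starts at a fixed state $s_1$ and ends at a terminal state.
- **Continuing.** Here $s_{t+1}=s_t'$ for all $t$. Epochs only mark when the agent changes its policy.

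The pairs are divided into $m$ known blocks. Pair $x$ has block $b(x)$ and feature $\phi(x)\in\mathbb R^d$, with $\|\phi(x)\|_2\le1$. A *hypothesis* $f=(\rho_f,w_1,\dots,w_m)$ defines

$$
Q_f(x)=\langle\phi(x),w_{b(x)}\rangle,\qquad V_f(s)=\max_aQ_f(s,a)-\rho_f .
$$

At terminal states we set $V_f=0$. The table gives the range of $\rho_f$, the reward $J(f)$ that $f$ predicts for an epoch, and two constants $G$ and $D$.

| Protocol | $\rho_f$ | $J(f)$ | $G$ | $D$ |
|---|---|---|---|---|
| Episodic | $0$ | $V_f(s_1)$ | $B$ | $0$ |
| Continuing | in $[0,1]$ | $L\rho_f$ | $L+B$ | $B$ |

**Assumption 1.** There are a known compact set $\mathcal H$ of hypotheses and numbers $W\ge B\ge1$ and $q\ge1$ with the following properties.

1. *Boundedness.* Every $f\in\mathcal H$ has $0\le V_f\le B$, $0\le Q_f\le2B$ and $\|w_b\|_2\le W$ for all $b$.
2. *Realizability.* There is a measurable map $M\mapsto f_M\in\mathcal H$ with $Q_{f_M}=\mathcal T_MV_{f_M}$.
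3. *Completeness.* For all $M\in\mathcal M$ and $f\in\mathcal H$, the restriction of $\mathcal T_MV_f$ to each block equals $\langle\phi,u\rangle$ for some $\|u\|_2\le W$.
4. *Covering.* For each block and each $\epsilon\in(0,1]$, there are at most $(5W/\epsilon)^q$ functions with values in $[0,B]$ such that every $V_f$ is within $\epsilon$ of one of them, uniformly over the states that can follow that block.

Write $f^\star=f_M$ for the true MDP, and let $Q^\star,V^\star,\rho^\star,J^\star$ be the associated quantities. Before epoch $k$, the agent selects $f_k\in\mathcal H$, and during the epoch it acts greedily with respect to $Q_{f_k}$. Let $\mathcal F_k$ be generated by the observations and selections of the first $k-1$ epochs. The regret is

$$
\operatorname{Regret}=\mathbb E\Big[KJ^\star-\sum_{t=1}^Tr_t\Big].
$$

Throughout, $\lesssim$ and $\widetilde O$ hide a universal polynomial in $\log(2mTW)$.

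Let $U_f=V_f-V^\star$, and let $PU_f(x)$ be the mean of $U_f(s')$ given $x$ in the true MDP. Define the observed residual, the Bellman error and the noise of the deviation by

$$
\begin{aligned}
\delta_t(f)&=r_t+V_f(s_t')-Q_f(x_t),\\
\mathcal E_t(f)&=Q_f(x_t)-\mathcal T_MV_f(x_t),\\
\varepsilon_t(f)&=U_f(s_t')-PU_f(x_t).
\end{aligned}
$$

All three lie in $[-2B,2B]$. Since $Q^\star=\mathcal T_MV^\star$, they satisfy

$$
\mathcal E_t(f)=\delta_t(f^\star)-\delta_t(f)+\varepsilon_t(f). \tag{2.1}
$$

The first term on the right is a single martingale difference sequence. The second is observable, so a confidence set can constrain it. Only the third needs a union bound over hypotheses.

We use the following variant of the self-normalized inequality of Zhao et al. (2023). Its proof follows the method of Pinelis (1994).

**Lemma 1.** *Let $\eta_1,\dots,\eta_T$ be martingale differences with $|\eta_t|\le c$. Let $\Sigma_1\preceq\Sigma_2\preceq\cdots$ be predictable positive definite matrices, and let $z_t$ be predictable vectors with $\|z_t\|_{\Sigma_t^{-1}}\le1$. For any $\iota\ge1$, with probability at least $1-2Te^{-\iota}$, all $n\le T$ satisfy*

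$$
\Big\|\sum_{t\le n}\eta_tz_t\Big\|_{\Sigma_n^{-1}}\le3\Big(\iota\sum_{t\le n}\eta_t^2\Big)^{1/2}+2c\iota .
$$

We next organize the data. For every $\theta\in\{0,1/K,2/K,\dots\}\cap[0,G]$, *stream $\theta$* consists of the epochs with $J(f_k)\ge\theta$. Put

$$
\ell=\log(1+T^2W^2),\qquad \lambda_j=4d\ell\,2^j/T .
$$

For each stream and block, there is one *layer* for every integer $j\ge0$ with $\lambda_j\le1$. Each layer holds a matrix $\Sigma$, initially $I/(TW^2)$.

A step $t$ of the stream, with feature $\phi_t=\phi(x_t)$, is first offered to layer $0$ of its block. When it is offered to layer $j$, we compute

$$
h=\|\phi_t\|^2_{\Sigma^{-1}},\qquad\omega_t=\min\{1,\lambda_j/h\},
$$

and then add $\omega_t\phi_t\phi_t^\top$ to $\Sigma$. If $h\le\lambda_j$, the step stops there and receives the *price* $p_t=\lambda_j$. Otherwise it is offered to the next layer. A step that stops nowhere has price $1$. We suppress the dependence of $\omega_t$ on the stream and layer, and of $p_t$ on the stream.

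**Lemma 2.** *In each stream and block, the prices sum to at most $4d\ell(1+\log_2T)$. The determinant of each layer's matrix grows by a total factor of at most $e^{d\ell}$.*

Let $\iota=C\log(2mTW)$ for a large universal constant $C$. Call $f\in\mathcal H$ *self-consistent* before epoch $k$ if, for every stream, block and layer $j$,

$$
\Big\|\sum_t\omega_t\delta_t(f)\phi_t\Big\|_{\Sigma^{-1}}\le\sqrt{\lambda_j}\,\Big[3\Big(\iota\sum_t\delta_t(f)^2\Big)^{1/2}+4B\iota\Big]. \tag{2.2}
$$

The sums run over the steps offered to that layer before epoch $k$, and $\Sigma$ is the layer's matrix at the start of epoch $k$. Denote the set of self-consistent hypotheses by $\mathcal C_k$. This set is determined by $\mathcal F_k$.

**Lemma 3.** *For any selection rule, there is an event $\Omega_0$ of probability at least $1-T^{-2}$ on which the following hold for all $k$ and all $f\in\mathcal H$.*

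*(a) $f^\star\in\mathcal C_k$.*

*(b) For every stream, block and layer $j$, with the sums and matrix of (2.2),*

$$
\Big\|\sum_t\omega_t\varepsilon_t(f)\phi_t\Big\|_{\Sigma^{-1}}\lesssim\sqrt{\lambda_j}\,\Big[\Big(q\sum_t\varepsilon_t(f)^2\Big)^{1/2}+qB\Big].
$$

*(c) For every stream and block, summing over their steps before epoch $k$,*

$$
\Big|\sum_t\varepsilon_t(f)\Big|+\frac1B\Big|\sum_tPU_f(x_t)\,\varepsilon_t(f)\Big|\lesssim\Big(q\sum_t\varepsilon_t(f)^2\Big)^{1/2}+qB .
$$

The noise of the true hypothesis in block $b$, and the gaps of the chosen actions, are measured by

$$
\sigma_b^2=\sum_{t\le T:\ b(x_t)=b}\delta_t(f^\star)^2,\qquad
\gamma_t=V^\star(s_t)+\rho^\star-Q^\star(x_t)\ge0,\qquad\Gamma=\sum_{t\le T}\gamma_t .
$$

For the next two lemmas, fix an epoch $k$, a stream and a hypothesis $f\in\mathcal C_k$. Suppose that the stream has $n$ epochs before epoch $k$, and let $\mathcal D$ be the set of their steps. Set

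$$
N=\sum_{t\in\mathcal D}\big(\varepsilon_t(f)^2+B|\mathcal E_t(f)|\big).
$$

If epoch $k$ belongs to the stream, call its step $t$ *fresh* when no matrix of the stream has more than doubled its determinant between the start of the epoch and the start of step $t$.

**Lemma 4.** *On $\Omega_0$, every $t\in\mathcal D$ and every fresh step $t$ of epoch $k$ satisfy*

$$
|\mathcal E_t(f)|\lesssim p_t\big(\sigma_{b(x_t)}+\sqrt{qN}+qB\big).
$$

The covering exponent $q$ multiplies $N$ but not $\sigma_b^2$. The central step is therefore to show that $N/B$ is of the order of the regret, rather than of the length of the interaction.

**Lemma 5 (Small deviations on past data).** *On $\Omega_0$,*

$$
N\lesssim B\Big(d\sum_b\sigma_b+\Gamma+n\,\big(J(f)-J^\star\big)_++KD\Big)+qm^2d^2B^2 .
$$

The term $n(J(f)-J^\star)_+$ is the reason for using streams. A late posterior sample may greatly overestimate the optimal value, and then the lemma is weak on the full history. We apply it only to earlier epochs whose hypotheses overestimated the value by a comparable or larger amount. The term is then bounded by their total overestimate, which is controlled by their Bellman errors. This yields the main result of the section.

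**Theorem 1.** *Suppose that Assumption 1 holds and that, for every $k$,*

$$
\mathbb P(f_k\notin\mathcal C_k)\le T^{-2},\qquad\mathbb E\big[J^\star-J(f_k)\big]\le GT^{-2}. \tag{2.3}
$$

*Let $\mathbb V=\mathbb E\sum_{t\le T}\delta_t(f^\star)^2$. Then $\mathbb V\le4BGK$ and*

$$
\operatorname{Regret}\lesssim d\sqrt{m\mathbb V}+qm^2d^2B+mdG+KD .
$$

## 3. Posterior Sampling

We now apply Theorem 1 to PSRL. The streams, layers and confidence sets appear only in its analysis.

> **Algorithm 1: Posterior sampling (PSRL)**
>
> For $k=1,2,\dots$:
> 1. Draw $M_k$ from the conditional law of $M$ given $\mathcal F_k$.
> 2. Solve the optimality equation of $M_k$, and set $f_k=f_{M_k}$.
> 3. For $L$ steps, play an action that maximizes $Q_{f_k}(s_t,\cdot)$.

**Theorem 2.** *Under Assumption 1, for every prior on $\mathcal M$, PSRL satisfies*

$$
\operatorname{Regret}\lesssim dB\sqrt{mK}+qm^2d^2B
$$

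*in the episodic protocol. In the continuing protocol, for any number of steps $T$ and with $L=\lceil\sqrt{BT/(md)}\,\rceil$, it satisfies*

$$
\mathbb E\Big[T\rho^\star-\sum_{t=1}^Tr_t\Big]\lesssim d\sqrt{mBT}+qm^2d^2B .
$$

*The optimistic rule $f_k\in\arg\max_{f\in\mathcal C_k}J(f)$, with an arbitrary choice when $\mathcal C_k$ is empty, satisfies the same bounds on every fixed $M\in\mathcal M$.*

For linear MDPs we use the usual normalization of (1.1):

$$
\|\phi\|_2\le1,\qquad\|\vartheta\|_2\le\sqrt d,\qquad\Big\|\sum_{s'}V(s')\mu(s')\Big\|_2\le\sqrt d\,\|V\|_\infty\quad\text{for all }V .
$$

In the episodic case, $\vartheta$ and $\mu$ may depend on the stage. In the continuing case, *span at most $B$* means that the equation $\rho+V(s)=\max_a\mathcal T_MV(s,a)$ has a solution with $\max V-\min V\le B$.

**Corollary 1.** *Let $B\ge1$. The following bounds hold for PSRL under every prior on the class, and for the optimistic rule on every member of the class.*

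| Class | Regret |
|---|---|
| Episodic linear MDPs with optimal values at most $B$ | $\widetilde O(dB\sqrt{HK}+d^3H^2B)$ |
| Continuing linear MDPs with span at most $B$ | $\widetilde O(d\sqrt{BT}+d^3B)$ |
| Continuing tabular MDPs with span at most $B$ | $\widetilde O(\sqrt{BSAT}+S^3A^2B)$ |

Taking $B=H$ in the first row gives the episodic bound in (1.2).

**Remark 1.** The leading terms cannot be improved beyond logarithmic factors. When the size parameters exceed absolute constants and $K$ or $T$ is large enough, every algorithm has worst-case expected regret

- $\Omega(d\sqrt{H^3K})$ on episodic linear MDPs (Zhou et al., 2021);
- $\Omega(d\sqrt{BT})$ on continuing linear MDPs of diameter at most $B$ (Wu et al., 2022);
- $\Omega(\sqrt{BSAT})$ on tabular MDPs of diameter at most $B$, provided that $B\ge20\log_AS$ (Jaksch et al., 2010).

The first two constructions are linear mixture MDPs that are also linear MDPs with $O(d)$ features. The diameter bounds the span. Each construction uses a finite family of MDPs, so the minimax theorem gives a prior under which the same lower bound holds for the Bayesian regret.

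**Remark 2.** In the three cases of Remark 1, our leading terms dominate once $K\ge d^4H^3$, $T\ge d^4B$ and $T\ge S^5A^3B$, respectively. We do not claim that these thresholds are sharp. For $B=H$, the episodic lower-order term is $d^3H^3$, compared with $d^7H^8$ in He et al. (2023). For $B=1$ it is $d^3H^2$, compared with $d^6H^5$ in Agarwal et al. (2023).

**Remark 3.** Assumption 1 requires linearity only for the backups of the functions $V_f$. It does not require linear transitions or linear second moments. The first two rows of Corollary 1 therefore extend to linear Bellman complete MDPs that satisfy its boundedness conditions.

**Remark 4.** The results are statistical. PSRL must use the true prior and sample exactly, and in the continuing protocol its epoch length depends on $B$ and $T$. The algorithms of He et al. (2023) and Hong et al. (2025) run in polynomial time. We make no such claim for either of our rules.

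## References

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Agarwal, A., Jin, Y., and Zhang, T. (2023). VOQL: Towards optimal regret in model-free RL with nonlinear function approximation. *COLT*.

Auer, P. (2002). Using confidence bounds for exploitation-exploration trade-offs. *JMLR*, 3.

Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.

Chae, W., Hong, K., Zhang, Y., Tewari, A., and Lee, D. (2025). Learning infinite-horizon average-reward linear mixture MDPs of bounded span. *AISTATS*.

Dann, C., Mohri, M., Zhang, T., and Zimmert, J. (2021). A provably efficient model-free posterior sampling method for episodic reinforcement learning. *NeurIPS*.

Goo, T., and Hong, K. (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

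He, J., Zhao, H., Zhou, D., and Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.

Hong, K., Chae, W., Zhang, Y., Lee, D., and Tewari, A. (2025). Reinforcement learning for infinite-horizon average-reward linear MDPs via approximation by discounted-reward MDPs. *AISTATS*.

Jaksch, T., Ortner, R., and Auer, P. (2010). Near-optimal regret bounds for reinforcement learning. *JMLR*, 11.

Jin, C., Yang, Z., Wang, Z., and Jordan, M. I. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.

Osband, I., Russo, D., and Van Roy, B. (2013). (More) efficient reinforcement learning via posterior sampling. *NeurIPS*.

Ouyang, Y., Gagrani, M., Nayyar, A., and Jain, R. (2017). Learning unknown Markov decision processes: A Thompson sampling approach. *NeurIPS*.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 22.

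Russo, D., and Van Roy, B. (2014). Learning to optimize via posterior sampling. *Mathematics of Operations Research*, 39.

Strens, M. (2000). A Bayesian framework for reinforcement learning. *ICML*.

Wei, C.-Y., Jafarnia-Jahromi, M., Luo, H., and Jain, R. (2021). Learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*.

Wu, Y., Zhou, D., and Gu, Q. (2022). Nearly minimax optimal regret for learning infinite-horizon average-reward MDPs with linear function approximation. *AISTATS*.

Zanette, A., Lazaric, A., Kochenderfer, M., and Brunskill, E. (2020). Learning near optimal policies with low inherent Bellman error. *ICML*.

Zhang, Z., and Ji, X. (2019). Regret minimization for reinforcement learning by evaluating the optimal bias function. *NeurIPS*.

Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.

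Zhao, H., He, J., Zhou, D., Zhang, T., and Gu, Q. (2023). Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. *COLT*.

Zhou, D., Gu, Q., and Szepesvári, C. (2021). Nearly minimax optimal reinforcement learning for linear mixture Markov decision processes. *COLT*.

## Appendix A. Proofs of Section 2

**Proof of Lemma 1.** Write $\xi_n=\sum_{t\le n}\eta_tz_t$ and $v_n=\sum_{t\le n}\eta_t^2$. Fix $0<\alpha\le1/(2c)$. Condition on the past at time $t$, and define

$$
R(u)=\|\xi_{t-1}+uz_t\|_{\Sigma_t^{-1}},\qquad g(u)=\cosh(\alpha R(u)).
$$

The function $g$ is smooth, since it is a power series in $R^2$. Wherever $R>0$, we have $R''\ge0$ and $(R')^2+RR''=\|z_t\|^2_{\Sigma_t^{-1}}\le1$. Together with $\sinh y\le y\cosh y$ for $y\ge0$, this gives

$$
|g'|\le\alpha g,\qquad g''\le\alpha^2g .
$$

These bounds extend to all $u$ by continuity. In particular, $g(u)\le2g(0)$ for $|u|\le c$.

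Let $a=g'(0)/g(0)$. This number is predictable, and $|a\eta_t|\le1/2$. By Taylor's theorem,

$$
g(\eta_t)\le g(0)\big(1+a\eta_t+\alpha^2\eta_t^2\big)\le g(0)(1+a\eta_t)\,e^{2\alpha^2\eta_t^2}.
$$

Since $\Sigma_t^{-1}\preceq\Sigma_{t-1}^{-1}$, the process $\cosh(\alpha\|\xi_n\|_{\Sigma_n^{-1}})e^{-2\alpha^2v_n}$ is a nonnegative supermartingale that starts at $1$. Ville's inequality shows that, with probability at least $1-2e^{-\iota}$,

$$
\|\xi_n\|_{\Sigma_n^{-1}}\le\iota/\alpha+2\alpha v_n\qquad\text{for all }n\le T .
$$

Take a union bound over $\alpha=1/(2ci)$ for $i=1,\dots,T$. For a given $n$, choose $i=\max\{1,\lceil\sqrt{v_n/(2\iota c^2)}\,\rceil\}$, which is at most $T$. The right side is then at most $2c\iota+2\sqrt{2\iota v_n}$. ∎

**Proof of Lemma 2.** Every matrix starts at $I/(TW^2)$ and increases by at most $TI$. Its determinant therefore grows by a factor of at most $(1+T^2W^2)^d=e^{d\ell}$.

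A step that is offered to layer $j$ and does not stop there multiplies the determinant by $1+\lambda_j\ge e^{\lambda_j/2}$. There are at most $2d\ell/\lambda_j=T2^{-j-1}$ such steps. Hence at most $T2^{-j}$ steps are offered to layer $j$, and those that stop there have total price at most $4d\ell$.

Let $j_0\le\log_2T$ be the number of layers. Since $\lambda_{j_0}>1$, at most $T2^{-j_0}<4d\ell$ steps stop nowhere. Adding the contributions proves the claim. ∎

**Proof of Lemma 3.** Let $\mathcal G_{t-1}$ be generated by $M$, the hypotheses selected up to step $t$, and all observations up to and including $x_t$. Stream membership, layer membership, weights and updated matrices are all predictable for this filtration.

For (a), apply Lemma 1 to each layer with $c=2B$. On steps offered to the layer, take

$$
\eta_t=\delta_t(f^\star),\qquad z_t=\omega_t\phi_t/\sqrt{\lambda_j},
$$

and set both to zero on other steps. Let $\Sigma_t$ be the layer's matrix after step $t$. The definition of $\omega_t$ ensures that $\|z_t\|_{\Sigma_t^{-1}}\le1$.

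For (b) and (c), fix a block and take its cover at accuracy $1/T$. For each function $V$ in the cover, set $U=V-V^\star$. Apply Lemma 1 with $q\iota$ in place of $\iota$, and with $\eta_t=U(s_t')-PU(x_t)$ on the steps in the relevant sum. For (b), use the same $z_t$ as above. For (c), use dimension one with $\Sigma_t=1$, once with $z_t=1$ and once with $z_t=PU(x_t)/B$.

Now replace $V$ by any $V_f$ within distance $1/T$ of it. Each $\eta_t$ changes by at most $2/T$, and each $PU(x_t)\eta_t/B$ changes by at most $4/T$. Thus the normalized sums and $(\sum_t\eta_t^2)^{1/2}$ change by at most $4$, which the term $qB$ absorbs.

There are at most $3TW$ streams, $m$ blocks and $\log_2T$ layers. The total failure probability is at most

$$
12mT^3W\big[e^{-\iota}+(5WTe^{-\iota})^q\big],
$$

which is at most $T^{-2}$ when $C$ is large enough. ∎

**Proof of Lemma 4.** If step $t$ stops nowhere, then $p_t=1$ and the claim follows from $|\mathcal E_t(f)|\le2B$.

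Suppose that it stops at layer $j$ of block $b$, and let $\Sigma$ be this layer's matrix at the start of epoch $k$. We claim that

$$
\|\phi_t\|^2_{\Sigma^{-1}}\le2\lambda_j . \tag{A.1}
$$

For $t\in\mathcal D$, this holds because the matrix only increases. For a fresh step, the matrix $\Sigma'$ at the start of step $t$ satisfies $\Sigma'\succeq\Sigma$ and $\det\Sigma'\le2\det\Sigma$. These two facts imply $\Sigma'\preceq2\Sigma$, and (A.1) follows.

By completeness, $Q_f-\mathcal T_MV_f=\langle\phi,u\rangle$ on block $b$, with $\|u\|_2\le2W$. Summing over the steps $i$ offered to the layer before epoch $k$, we have

$$
\Sigma u=\frac{u}{TW^2}+\sum_i\omega_i\mathcal E_i(f)\phi_i .
$$

The first term has $\Sigma^{-1}$-norm at most $2/\sqrt T\le2\sqrt{\lambda_j}$. Split the second term by (2.1). Both $f$ and $f^\star$ satisfy (2.2), and Lemma 3(b) bounds the remaining part. Therefore

$$
\|u\|_\Sigma\lesssim\sqrt{\lambda_j}\,\Big[\sigma_b+\Big(\sum_i\delta_i(f)^2\Big)^{1/2}+\sqrt{qN}+qB\Big].
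$$

By (2.1) and the bound $\mathcal E_i(f)^2\le2B|\mathcal E_i(f)|$,

$$
\Big(\sum_i\delta_i(f)^2\Big)^{1/2}\le\sigma_b+\sqrt N+\sqrt{2N}.
$$

The result now follows from (A.1) and $|\mathcal E_t(f)|\le\|\phi_t\|_{\Sigma^{-1}}\|u\|_\Sigma$. ∎

**Proof of Lemma 5.** Write $U=U_f$, $\varepsilon_t=\varepsilon_t(f)$ and $y=(J(f)-J^\star)_+$. All sums over $t$ run over $\mathcal D$. Lemmas 2 and 4 give

$$
\sum_t|\mathcal E_t(f)|\lesssim d\sum_b\sigma_b+md\big(\sqrt{qN}+qB\big). \tag{A.2}
$$

Summing Lemma 3(c) over the blocks and applying Cauchy–Schwarz gives

$$
\Big|\sum_t\varepsilon_t\Big|+\frac1B\Big|\sum_tPU(x_t)\varepsilon_t\Big|\lesssim\sqrt{mqN}+mqB . \tag{A.3}
$$

Consider the drift $\Delta_t=U(s_t)-PU(x_t)$. Since $PU=\mathcal T_MV_f-Q^\star$,

$$
\Delta_t=\big[V_f(s_t)+\rho_f-Q_f(x_t)\big]-\gamma_t+\mathcal E_t(f)-(\rho_f-\rho^\star).
$$

The bracket is nonnegative by the definition of $V_f$. Also, $L(\rho_f-\rho^\star)_+\le y$ in both protocols. The negative parts of the drifts therefore satisfy

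$$
\sum_t(\Delta_t)_-\le\Gamma+\sum_t|\mathcal E_t(f)|+ny .
$$

On the other hand, $\Delta_t=U(s_t)-U(s_t')+\varepsilon_t$. Over one epoch, the differences $U(s_t)-U(s_t')$ sum to $J(f)-J^\star$ in the episodic protocol, and to at most $2B$ in the continuing protocol. Hence $\sum_t\Delta_t\le ny+2KD+\sum_t\varepsilon_t$. Using $|\Delta_t|=\Delta_t+2(\Delta_t)_-$, we obtain

$$
\sum_t|\Delta_t|\le3ny+2KD+2\Gamma+2\sum_t|\mathcal E_t(f)|+\Big|\sum_t\varepsilon_t\Big| . \tag{A.4}
$$

Next, square the identity $U(s_t')=PU(x_t)+\varepsilon_t$. Since $|U|\le B$,

$$
\varepsilon_t^2\le U(s_t')^2-U(s_t)^2+2B|\Delta_t|-2PU(x_t)\varepsilon_t .
$$

The differences of squares sum to at most $BD$ over each epoch. Summing over $\mathcal D$ and inserting (A.2)–(A.4) gives

$$
N\lesssim B\Big(d\sum_b\sigma_b+\Gamma+ny+KD\Big)+mdB\sqrt{qN}+qmdB^2 .
$$

Finally, $N\le a+b\sqrt N$ implies $N\le2a+b^2$, which proves the lemma. ∎

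**Proof of Theorem 1.** Let

$$
Y=\sum_{k}\big(J(f_k)-J^\star\big)_+,\qquad\Xi=d\sum_b\sigma_b+\Gamma+Y+KD .
$$

*Step 1: choosing a stream for each epoch.* Put $\theta^\star=\lceil KJ^\star\rceil/K$. If $J(f_k)<\theta^\star+1/K$, set $\theta_k=0$. Otherwise, let $\theta_k$ be the largest number of the form $\theta^\star+2^g/K$, with integer $g\ge0$, that does not exceed $J(f_k)$. Epoch $k$ belongs to stream $\theta_k$, and at most $2+\log_2(KG)$ distinct streams are chosen.

Let $n_k$ be the number of earlier epochs in stream $\theta_k$. Then

$$
n_k\big(J(f_k)-J^\star\big)_+\le3Y+2 . \tag{A.5}
$$

Indeed, in the first case $J(f_k)-J^\star\le2/K$. In the second case $J(f_k)-J^\star\le3(\theta_k-J^\star)$, while every epoch of the stream contributes at least $\theta_k-J^\star$ to $Y$.

From now on, freshness in epoch $k$ refers to stream $\theta_k$. The fresh steps form an initial segment of the epoch, and freshness of step $t$ is $\mathcal G_{t-1}$-measurable. Let $I_k$ indicate that epoch $k$ contains a step that is not fresh. In such an epoch, a matrix of a chosen stream more than doubles its determinant. Lemma 2 therefore gives $\sum_kI_k\lesssim md$.

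*Step 2: bounding the Bellman errors.* Let $Z_k$ be the sum of $|\mathcal E_t(f_k)|$ over the fresh steps of epoch $k$, and let $Z=\sum_kZ_k$. With probability at least $1-2/T$, the event $\Omega_0$ holds and $f_k\in\mathcal C_k$ for all $k$.

On this event, Lemma 5 and (A.5) give $N\lesssim B\Xi+qm^2d^2B^2$ for every triple $(k,\theta_k,f_k)$. Apply Lemma 4, and sum the prices within each chosen stream by Lemma 2. This yields

$$
Z\lesssim d\sum_b\sigma_b+md\sqrt{qB\,\Xi}+qm^2d^2B .
$$

Off this event, $Z\le2BT$. Since $\mathbb E\sum_b\sigma_b\le\sqrt{m\mathbb V}$, Jensen's inequality gives

$$
\mathbb EZ\lesssim d\sqrt{m\mathbb V}+md\sqrt{qB\,\mathbb E\Xi}+qm^2d^2B . \tag{A.6}
$$

*Step 3: passing to the regret.* Let $R_k$ and $\Gamma_k$ be the sums of $r_t$ and $\gamma_t$ over epoch $k$. Let $s_k^{\rm in}$ and $s_k^{\rm out}$ be its first and last states. Write $\mathbb E_k$ for expectation given $M$, $\mathcal F_k$ and $f_k$.

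The agent is greedy, so during epoch $k$,

$$
-\delta_t(f_k)=\rho_{f_k}+V_{f_k}(s_t)-V_{f_k}(s_t')-r_t .
$$

Over the whole epoch, these terms sum to at least $J(f_k)-D-R_k$. Over the final segment of steps that are not fresh, they sum to at most $GI_k$. Moreover, $\mathbb E[-\delta_t(f_k)\mid\mathcal G_{t-1}]=\mathcal E_t(f_k)$. Hence

$$
J(f_k)-\mathbb E_kR_k\le D+\mathbb E_k[Z_k+GI_k]. \tag{A.7}
$$

Summing (A.7) and using (2.3) gives

$$
\operatorname{Regret}\lesssim\mathbb EZ+mdG+KD . \tag{A.8}
$$

Because each $\delta_t(f^\star)$ has conditional mean zero, the same telescoping for $f^\star$ gives

$$
\mathbb E_k[R_k+\Gamma_k]=\mathbb E_k\big[L\rho^\star+V^\star(s_k^{\rm in})-V^\star(s_k^{\rm out})\big]\le\min\{J^\star+D,\ G\}. \tag{A.9}
$$

Combining (A.7) and (A.9),

$$
J(f_k)-J^\star+\mathbb E_k\Gamma_k\le2D+\mathbb E_k[Z_k+GI_k].
$$

The right side and $\Gamma_k$ are nonnegative, so the right side also bounds $(J(f_k)-J^\star)_+$. Taking expectations in the display and using (2.3) bounds $\mathbb E\Gamma_k$. Thus $\mathbb E[Y+\Gamma]\lesssim\mathbb EZ+mdG+KD$, and consequently

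$$
\mathbb E\Xi\lesssim d\sqrt{m\mathbb V}+\mathbb EZ+mdG+KD .
$$

Insert this into (A.6) and solve the resulting quadratic inequality to obtain

$$
\mathbb EZ\lesssim d\sqrt{m\mathbb V}+qm^2d^2B+mdG+KD .
$$

The regret bound now follows from (A.8).

*Step 4: bounding the variance.* By realizability,

$$
\mathbb E\,\delta_t(f^\star)^2=\mathbb E\big[(r_t+V^\star(s_t'))^2-Q^\star(x_t)^2\big].
$$

We have $(r_t+V^\star(s_t'))^2\le V^\star(s_t')^2+3Br_t$. Since $Q^\star\ge0$ and $V^\star(s_t)-Q^\star(x_t)\le\gamma_t$, we also have $V^\star(s_t)^2-Q^\star(x_t)^2\le2B\gamma_t$. After telescoping, epoch $k$ contributes at most $B^2+3B\,\mathbb E[R_k+\Gamma_k]$ to $\mathbb V$. By (A.9), this is at most $4BG$. ∎

## Appendix B. Proofs of Section 3

**Proof of Theorem 2.** We first verify (2.3). Under PSRL, $f_k$ and $f^\star$ have the same conditional law given $\mathcal F_k$, and $\mathcal C_k$ is determined by $\mathcal F_k$. Lemma 3 therefore gives

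$$
\mathbb P(f_k\notin\mathcal C_k)=\mathbb P(f^\star\notin\mathcal C_k)\le T^{-2},\qquad\mathbb EJ(f_k)=\mathbb EJ^\star .
$$

For the optimistic rule, take the prior to be a point mass. The set $\mathcal C_k$ is compact, so the maximum is attained whenever it is nonempty. If $f^\star\in\mathcal C_k$, then $f_k\in\mathcal C_k$ and $J(f_k)\ge J^\star$. Otherwise $J^\star-J(f_k)\le G$. Hence (2.3) holds for this rule too.

In the episodic protocol, $G=B$ and $D=0$. Theorem 1 gives $\mathbb V\le4B^2K$, and the stated bound follows.

In the continuing protocol, the regret is at most $T$, so we may assume that $T\ge2mdB$. Then

$$
B\le L\le2\sqrt{BT/(md)}\qquad\text{and}\qquad L\le T .
$$

Apply Theorem 1 to the first $K=\lfloor T/L\rfloor$ epochs, with the confidence sets defined for $KL$ steps. The remaining steps contribute at most $L$ to the regret. Since $G\le2L$,

$$
\mathbb V\le8BT,\qquad mdG\le4\sqrt{mdBT},\qquad KD\le\sqrt{mdBT}.
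$$

The terms $d\sqrt{m\mathbb V}$, $mdG$, $KD$ and $L$ are therefore all $O(d\sqrt{mBT})$. ∎

**Proof of Corollary 1.** In each case, let $\mathcal H$ consist of all hypotheses that satisfy the boundedness condition of Assumption 1. This set is compact.

For linear MDPs, take $W=2B\sqrt d$. By (1.1), every function $V$ with values in $[0,B]$ has a linear backup $\mathcal T_MV$. This backup takes values in $[0,2B]$, and its coefficient vector has norm at most $W$. Completeness follows. Applying the same observation to the optimal value function gives realizability. In the continuing case, we use a solution of the optimality equation shifted to have minimum zero.

In the episodic case, use one block per stage, so that $m=H$. On the successors of stage $h$, the function $V_f$ is either zero or a $1$-Lipschitz function of $w_{h+1}$. A Euclidean net of the ball of radius $W$, with the resulting functions clipped to $[0,B]$, verifies the covering condition with $q=d$. In the continuing case, use a single block. Covering both $w_1$ and $\rho_f$ at accuracy $\epsilon/2$ gives $q=d+1$.

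For tabular MDPs, make every state-action pair its own block and take $\phi\equiv1$. Then $m=SA$, $d=1$ and $W=2B$, and both completeness and realizability are immediate. A grid on $[0,B]^S$ gives $q=S$.

Substituting these parameters into Theorem 2 gives the three bounds. ∎
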